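# Inference for Generalized Additive Models When a Representative Sample Is Hidden in an Adaptive Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract:** In many data streams, past responses influence later covariates. We study generalized additive models under such feedback. The collection policy is unknown and may be deterministic, and no overlap, stationarity or mixing is assumed. We require that the stream contain, at unknown positions and in any order, $n$ covariate vectors distributed as a random sample from a known density. Our main result is that any $D$-dimensional space of functions on a finite domain can then be balanced by irrevocable online weights. The error is of order $D/n$, up to logarithms of $n$ and of the domain size. Even offline weights cannot improve on $D/n$ in general. For any fixed number of covariates and components with Hölder smoothness above one, this yields asymptotically normal estimates of linear functionals and of component values. Their variances are the efficient and oracle variances for an independent sample of size $n$. A lower bound shows that a well-conditioned pooled design cannot replace the hidden sample. The weighting rule comes from a minimax argument and is not claimed to be computationally efficient.

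**Key words and phrases:** Adaptive data collection; Efficiency; Generalized additive models; Online balancing; Streaming data.

## 1. Introduction

Generalized additive models (GAM) owe much of their appeal to the oracle property: one component can be estimated as accurately as if the others were known. For smooth backfitting this was established by Mammen et al. (1999) and Yu et al. (2008). Yang et al. (2024) developed an online version and bounded its efficiency relative to the batch fit. Other one-pass nonparametric methods are given by Quan and Lin (2022) and Yi et al. (2026).

The theory of online smooth backfitting treats the stream as a random sample delivered in blocks. When results are reported in real time, however, they are often acted upon. Cases are reprioritized, and extra observations are requested where the current fit looks unusual. The design then depends on past errors. With many nuisance parameters, this can give least squares a first-order bias (Mikusheva and Sølvsten, 2023). In a linear model of dimension $D$, unrestricted feedback can inflate the standardized minimax error for a single coefficient by a factor $\sqrt D$ (Khamaru et al., 2021; Lin et al., 2023b).

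Existing remedies restrict the collection mechanism or pay this factor. Lai and Wei (1982) assume that the Gram matrix stabilizes. Hadad et al. (2021), Lin et al. (2023a) and Leiner et al. (2026) work with randomized policies and impose conditions on their exploration. Lin et al. (2023b) let only a few coordinates be adaptive. Online debiasing (Deshpande et al., 2018; Khamaru et al., 2021) allows unknown policies, but its guarantees deteriorate with the dimension.

We ask whether it is enough for the data to be representative *in the end*. Suppose that a random sample of covariates lies somewhere in the stream. Its members are unmarked, they arrive in an order that depends on the responses, and they are mixed with any number of adaptively chosen points. This is a sequential version of the semi-random model of Blum and Spencer (1995), whose offline form for regression was studied by Kelner et al. (2023).

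Three natural approaches run into difficulty. Offline calibration (Deville and Särndal, 1992) makes the weight of a response depend on later covariates, and hence on its own error. Correcting imbalance as it arises relies on future observations, which may all lie in a small region. Filling a quota in each cell of a partition avoids both problems, but with $d$ covariates the cells have side at least $n^{-1/d}$.

We prove that weights can nevertheless be fixed on arrival, with a worst-case balancing error that matches the best offline bound up to logarithms. Related online thinning results, such as Dwivedi et al. (2019), assume independent arrivals. We then combine the weights with efficient marginal integration (Linton and Nielsen, 1995; Fan et al., 1998). For smoothness above one and a known reference density, the estimates have the same limits as efficient and oracle estimates from a clean sample of size $n$. We know of no earlier result of this kind that is free of conditions on the order of arrival.

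Section 2 describes the model and the estimates. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Streams with feedback

We observe $(X_t,Y_t)$, $t=1,\dots,N$, where $X_t\in[0,1]^d$ and $d\ge2$ is fixed. For a filtration $(\mathcal F_t)$, the covariate $X_t$ is $\mathcal F_{t-1}$-measurable, $Y_t$ is $\mathcal F_t$-measurable, and $N$ is a finite stopping time. Any randomness used to choose $X_t$ is thus included in $\mathcal F_{t-1}$. With a known inverse link $\mu$ and a known variance function $V$, the model is

$$E(Y_t\mid\mathcal F_{t-1})=\mu(\beta(X_t)),\qquad \operatorname{var}(Y_t\mid\mathcal F_{t-1})=V\{\mu(\beta(X_t))\},\tag{1}$$

where $\beta(x)=\beta_0+\sum_{j=1}^d\beta_j(x_j)$ and $\int\beta_j=0$. Integrals and $\|\cdot\|_2$ refer to Lebesgue measure. Write $\omega=(\mu')^2/V(\mu)$.

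Let $p$ be the density of the hidden sample and $n$ its size. Let $s$ be the smoothness of the components, and let $C_0>\|\beta\|_\infty$. We consider two targets.

- For a linear functional $\theta=\int w\beta$, set $h=1$ and $w_n=w$.
- For a component value $\beta_1(x_0)$, take a bandwidth $h$ and set $w_n(x)=h^{-1}\mathcal K\{(x_1-x_0)/h\}$.

Put $\nu=nh$ and $k=\lceil\nu^{1/(s+1)}\rceil$. Let $\mathcal S_k$ consist of the additive functions whose components are polynomials of degree at most $s$ on each of $k$ equal intervals. An orthonormal basis $\psi$ of $\mathcal S_k$ has $O(k)$ elements and satisfies $|\psi(x)|^2\le Ck$.

### 2.2 Online balancing weights

Divide $[0,1]^d$ into cubes $Q$ of side $1/J$, where $J=\lceil\log n\rceil$. A *step function* is one that is constant on each $Q$. Define

$$\mathcal Z=\{1_Q,\ w_n1_Q:\text{ all }Q\},$$

$$\mathcal L_n=\operatorname{span}\{1,\ zf/p,\ |z|/p,\ zz'/p^2:\ z,z'\in\mathcal Z,\ f\in\mathcal S_k\}.$$

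Round each covariate to the centre of its cell in the finer grid of mesh $1/(Jkn^4)$. Apply Theorem 1 below to these centres, with the distribution induced by $p$, the space $\mathcal L_n$, and $\varepsilon=1/\log n$. This gives weights

$$a_t=a(X_1,\dots,X_t)\in[0,1/n'],\qquad n'=n/(1+\varepsilon).$$

We truncate the weights, if necessary, so that their running sum never exceeds 2, and put $a_t=0$ for $t>N$.

Next draw $B_t\sim\operatorname{Bernoulli}(n'a_t)$, independently of $Y_t$ given $\mathcal F_{t-1}$, and include it in $\mathcal F_t$. Only the responses with $B_t=1$ are used.

### 2.3 The estimates

The link is linearized at an online Newton prediction (Hazan et al., 2007). Let $\psi_t=\psi(X_t)$, $A_t=I+\sum_{i\le t}B_i\psi_i\psi_i^\top$ and $\gamma=2/\min_{|\eta|\le C_0}\mu'(\eta)$. Starting from $b_0=0$, set

$$\eta_t=b_{t-1}^\top\psi_t,\qquad b_t=\Pi_t\big[b_{t-1}+\gamma B_tA_t^{-1}\psi_t\{Y_t-\mu(\eta_t)\}\big],$$

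where $\Pi_t$ is the projection in the $A_t$-norm onto $\{b:\|b^\top\psi\|_\infty\le C_0\}$. For $z\in\operatorname{span}\mathcal Z$, accumulate

$$T(z)=\sum_{t}\frac{z(X_t)}{p(X_t)}\left\{a_t\eta_t+\frac{B_t}{n'}\,\frac{Y_t-\mu(\eta_t)}{\mu'(\eta_t)}\right\}.\tag{2}$$

This statistic estimates $\int z\beta$. Let $\hat\beta_Q$ be $J^dT(1_Q)$ clipped to $[-C_0,C_0]$, and let $\hat\omega$ be the step function with values $\omega(\hat\beta_Q)$.

For the functional, let $\hat\zeta$ minimize $\int(w+\zeta)^2/(\hat\omega p)$ over step functions $\zeta$ that are orthogonal to all additive functions. Set

$$\hat z=w+\hat\zeta,\qquad\tilde\theta=T(\hat z).$$

For the component, let $\bar p$ be the step function of cube averages of $p$. Let $\hat\zeta(x_{-1})$ be the probability density proportional to $(\hat\omega\bar p)(x_0,x_{-1})$, and set

$$\hat z=(w_n-1)\hat\zeta,\qquad\tilde\beta_1(x_0)=T(\hat z).$$

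In both cases the variance estimate is $\hat\sigma^2=h\int\hat z^2/(\hat\omega p)$.

## 3. Theoretical Analysis

The first result concerns the covariates alone. Write $Pf=\sum_xP(x)f(x)$.

**Theorem 1.** *Let $P$ be a distribution on a finite set $\mathcal X$, and let $\mathcal L$ be a $D$-dimensional space of functions on $\mathcal X$. Let $n\ge3$ and $0<\varepsilon\le1$. There exist a rule*

$$a:\bigcup_{t\ge1}\mathcal X^t\to[0,(1+\varepsilon)/n]$$

*and a set $\mathcal G\subset\mathcal X^n$ with $P^n(\mathcal G)\ge1-1/n$ for which the following holds. If a finite sequence $x_1,\dots,x_N$ has a subsequence that is a permutation of an element of $\mathcal G$, then*

$$\left|\sum_{t=1}^Na(x_1,\dots,x_t)f(x_t)-Pf\right|\le C\,\frac{D\log^4n\,\log(3|\mathcal X|)}{\varepsilon^4n}\,\|f\|_\infty\quad\text{for all }f\in\mathcal L.\tag{3}$$

*Here $C$ is an absolute constant.*

The rule is deterministic and does not know $N$. The bound holds even if the order and the inserted points are chosen with full knowledge of the sample and of the rule.

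The order $D/n$ cannot be improved in general. Give each of $D\le n$ points mass $1/n$, and let $\mathcal L$ consist of the functions supported on them. Let the stream be the sample itself. The indicator of those of the $D$ points that are not observed has weighted sum zero under any weights. Its expected $P$-mass is $(D/n)(1-1/n)^n\ge D/(4n)$.

For the statistical results, $\beta$ is fixed and $n\to\infty$. The mechanism generating the stream may change arbitrarily with $n$, subject to the following assumptions.

**(A1)** The density $p$ is known, Lipschitz and positive on $[0,1]^d$. On some extension of the probability space there are independent vectors $X_1',\dots,X_n'$ with density $p$ such that, with probability tending to one, $X_i'=X_{t_i}$ for distinct indices $t_1,\dots,t_n\le N$.

**(A2)** The function $\mu$ is twice continuously differentiable with $\mu'>0$, and $V$ is positive and locally Lipschitz on the range of $\mu$. The moments $E(Y_t^4\mid\mathcal F_{t-1})$ are bounded by a constant.

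**(A3)** The components are Hölder smooth of a known order $s>1$, and a bound $C_0>\|\beta\|_\infty$ is known.

**(A4)** The kernel $\mathcal K$ is a symmetric Lipschitz density supported on $[-1,1]$, and $h\asymp n^{-1/5}$. The component $\beta_1$ is twice continuously differentiable near $x_0\in(0,1)$.

Assumption (A1) puts no restriction on the indices $t_i$, on their dependence on the responses, or on $N/n$. It covers a representative cohort processed in an adaptively chosen order, together with arbitrary supplementary observations. It also covers every policy under which the conditional density of $X_t$, given the earlier observations, is at least $cp$. Such a draw comes from $p$ with probability $c$, so for deterministic $N$ one may take $n=\lfloor c'N\rfloor$ with any $c'<c$. A related coupling is used by Haghtalab et al. (2021).

**Theorem 2.** *Assume model (1) and (A1)–(A3). Let $w$ be Lipschitz, and suppose that*

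$$\sigma_w^2=\sup_{f\ne0\text{ additive}}\frac{(\int wf)^2}{\int f^2\omega(\beta)p}>0.$$

*Then $\sqrt n(\tilde\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma_w^2)$ and $\hat\sigma^2\xrightarrow{p}\sigma_w^2$.*

For exponential family responses, $\sigma_w^2$ is the semiparametric efficiency bound for $n$ independent observations with design density $p$ (Bickel et al., 1993). That experiment itself satisfies (A1). Hence no regular estimate can guarantee a smaller variance over the streams considered here.

**Theorem 3.** *Assume model (1) and (A1)–(A4). Then*

$$\sqrt{nh}\left\{\tilde\beta_1(x_0)-\beta_1(x_0)-\frac{h^2}{2}\beta_1''(x_0)\int v^2\mathcal K(v)\,dv\right\}\xrightarrow{d}\mathcal N(0,\sigma_1^2),$$

*where*

$$\sigma_1^2=\frac{\int\mathcal K^2}{\int\omega\{\beta(x_0,x_{-1})\}\,p(x_0,x_{-1})\,dx_{-1}},$$

*and $\hat\sigma^2\xrightarrow{p}\sigma_1^2$.*

These are the bias and variance of the local linear quasi-likelihood estimate based on $n$ independent observations when all other components are known. The smoothness requirement does not grow with $d$.

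One might hope to replace (A1) by the usual eigenvalue condition

$$\lambda I\preceq N^{-1}\sum_{t=1}^N\psi(X_t)\psi(X_t)^\top\preceq\lambda^{-1}I.\tag{4}$$

For a fixed design, (4) makes least squares on $\mathcal S_k$ root-$N$ consistent for $\theta$ whenever $k\ge N^{1/(2s)}$. Under feedback, no estimate has this guarantee. The next result is an additive-model counterpart of the lower bound of Khamaru et al. (2021).

**Theorem 4.** *Consider the identity link, standard normal errors, $N=2n$ and $w(x)=x_1-1/2$. Fix $s,R>0$, and let $\psi$ be the basis of $\mathcal S_k$ for any sequence $k=o(\sqrt n)$. There are $c,\lambda>0$ such that every sequence of estimates $\hat\theta$ satisfies*

$$\liminf_{n\to\infty}\ \sup\ \Pr\big\{|\hat\theta-\theta|\ge cn^{-s/(2s+1)}\text{ and (4) holds}\big\}\ge\tfrac12.$$

*The supremum is over all streams obeying (1) whose components have Hölder norm of order $s$ at most $R$.*

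## 4. Discussion

The results identify a property of the pooled covariates that permits classical inference under any collection policy, and they show that good conditioning alone does not.

Several limitations remain. Efficiency is measured against the hidden sample, so information in the additional observations may go unused. The weights depend on the target, and they require $p$ and a valid $n$ to be specified. We do not claim that $s>1$ is necessary. Finally, for a bounded horizon the rule in Theorem 1 solves a finite but exponentially large linear program, and it may depend on all past covariates. Whether (3) can be attained in polynomial time or with small memory is open.

## Supplementary Material

### S.1 Proof of Theorem 1

As is common in online learning (Abernethy et al., 2009), duality turns the problem into an inequality for a martingale, which here takes values in $\mathcal L$. We stop this martingale separately at each point of $\mathcal X$, before it becomes negative there. For a nonnegative function, inserted points can only increase the empirical sum.

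The main task is to give the stopped function a description short enough for a union bound over the hidden sample. We do so by following the martingale with a proxy that is corrected only when it is inaccurate. This device is borrowed from private query release (Hardt and Rothblum, 2010). Here the required accuracy is relative, and the metric changes as points are stopped.

Throughout this section $C$ is absolute. Put

$$L=\log n,\qquad\delta=\frac{DL^4\log(3|\mathcal X|)}{\varepsilon^4n},\qquad\kappa=\frac{\varepsilon}{8L},\qquad\Lambda=\frac{DL}{\delta}.$$

If $\delta\ge1$, zero weights suffice. We therefore assume $\delta<1$. Then $D\le n$, $\delta\ge1/n$, $\kappa\le1/8$ and $\kappa\delta\ge1/(8n)$.

By John's theorem, $\mathcal L$ has a Euclidean norm satisfying $\|f\|_\infty\le|f|\le\sqrt D\|f\|_\infty$. Write $f(x)=f^\top\phi(x)$, so that $|\phi(x)|\le1$. Let $\mathcal B=\{f:\|f\|_\infty\le1\}$. Fix a $1/(8n)$-net $\mathcal U$ of $\mathcal B$ in the Euclidean norm, with $\log|\mathcal U|\le CDL$.

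#### S.1.1 A family of test functions

A *state* consists of a proxy $u\in\mathcal L$ and levels $m(x)\in\{2\delta,4\delta,8\delta,\dots\}\cup\{\infty\}$. A point is *live* if its level is finite, and to *remove* it is to set its level to $\infty$. Define

$$H=\frac\delta DI+\sum_x\frac{P(x)}{m(x)}\phi(x)\phi(x)^\top.$$

There are two kinds of operation. A *correction* $(x,\pm)$ replaces $u$ by

$$u\pm\frac{\kappa}{\Lambda m(x)}H^{-1}\phi(x).$$

A *review* performs the following steps.

1. Double each finite $m(x)$ until $m(x)\ge u(x)$.
2. Remove each live $x$ with $u(x)<3\kappa m(x)$.
3. While some live $x$ has $\phi(x)^\top H^{-1}\phi(x)>\Lambda m(x)^2$, remove the first such point in a fixed ordering and recompute $H$.

A review can only decrease $H$, and repeating it has no effect. After a review, every live point satisfies

$$3\kappa m(x)\le u(x)\le m(x),\qquad\phi(x)^\top H^{-1}\phi(x)\le\Lambda m(x)^2.\tag{S1}$$

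To initialize at $u_0\in\mathcal U$, set $u=u_0$. Give level $2\delta$ to the points with $u_0(x)>\delta$, which we call *admitted*. Remove all other points, and perform a review.

A *transcript* $\alpha$ consists of $u_0$ and a finite list of $|\alpha|$ subsequent operations. From its final state define

$$F_\alpha(x)=\min\{1,(u(x)-\kappa m(x))^+\},\qquad\ell_\alpha=\log(2n|\mathcal U|)+|\alpha|\log(6|\mathcal X|).$$

There are at most $3|\mathcal X|$ different operations, so $\sum_\alpha e^{-\ell_\alpha}\le1/n$. Call a finite sequence *covering* if

$$\frac1n\sum_tF_\alpha(x_t)\ge(1-\varepsilon)PF_\alpha-\frac{\ell_\alpha}{\varepsilon n}\quad\text{for every }\alpha.\tag{S2}$$

For $0\le F\le1$ we have $Pe^{-\varepsilon F}\le\exp\{-\varepsilon(1-\varepsilon)PF\}$. By Markov's inequality, an independent sample of size $n$ violates (S2) for a given $\alpha$ with probability at most $e^{-\ell_\alpha}$. Thus the set $\mathcal G$ of covering sequences of length $n$ has probability at least $1-1/n$. Since $F_\alpha\ge0$, permutations and insertions preserve (S2).

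#### S.1.2 The martingale inequality

Sequences of different lengths are padded with a blank letter, at which all functions vanish.

**Lemma 1.** *Let $(X_1,\dots,X_N,f)$ take finitely many values, where the sequence is always covering and $f\in\mathcal B$. Put $M_t=E(f\mid X_1,\dots,X_t)$ and $\Gamma=PM_0^+$. Then*

$$\frac1n\sum_tE\{M_t(X_t)^+\}\ge(1-C\varepsilon)\Gamma-C\delta.$$

*Proof.* **Step 1: small increments.** Generate each $X_t$ gradually, starting from its conditional distribution $\pi$ given the preceding letters. Choose two letters $x,y$ of positive mass. Transfer the amount $\min\{\kappa\delta/2,\pi(x),\pi(y)\}$ between them, in a direction decided by a fair coin. Repeat until $\pi$ is a point mass.

This procedure terminates almost surely. A bounded martingale makes only finitely many moves of size $\kappa\delta/2$, and every smaller move permanently empties a letter with probability at least $1/2$. By the martingale property, the terminal letter has the required conditional law.

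Average $M_t$ over the possible values of $X_t$ using the current $\pi$, and concatenate these processes over $t$. We obtain a $\mathcal B$-valued martingale $(W_r)$ with

$$W_0=M_0,\qquad\|W_r-W_{r-1}\|_\infty\le\kappa\delta.$$

There are finite stopping times $r_1\le\dots\le r_N=r_*$ such that $X_t$ is known at time $r_t$ and $W_{r_t}=M_t$. The process is held constant after $r_*$.

**Step 2: tracking.** Initialize at a point $u_0\in\mathcal U$ nearest to $M_0$. After each move of $W$, apply corrections until

$$|W_r(x)-u(x)|\le\kappa m(x)\quad\text{for all live }x.\tag{S3}$$

Each correction is made at a violating point, with the sign of $W_r(x)-u(x)$. Then perform a review. Property (S3) holds initially and is preserved by reviews.

Let $\Psi=(W_r-u)^\top H(W_r-u)$. By (S1), a correction changes $\Psi$ by

$$-\frac{2\kappa|W_r(x)-u(x)|}{\Lambda m(x)}+\frac{\kappa^2\phi(x)^\top H^{-1}\phi(x)}{\Lambda^2m(x)^2}\le-\frac{\kappa^2}{\Lambda}.\tag{S4}$$

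Hence each round of corrections ends. Let $n_c$ be the total number of corrections. A review with no correction since the previous review can be omitted. The final state therefore has a transcript $\alpha$ with $|\alpha|\le2n_c$.

For an admitted $x$, let $\tau_x\in\{0,1,\dots,\infty\}$ be its removal time. By (S1) and (S3), a point that is live after a review has

$$2\kappa m(x)\le W_r(x)\le(1+\kappa)m(x).$$

Its next value thus lies in $(0,2m(x)]$. In particular, $W_{r\wedge\tau_x}(x)$ is a positive bounded martingale.

When a point is assigned a finite level $b$, we have $u(x)>b/2$, and so $W_r(x)\ge b/4$. Only levels $b\le4$ can occur, and there are at most $4L$ of them. By the maximal inequality, level $b$ is reached with probability at most $4M_0(x)/b$. The last finite level $m^*(x)$ therefore satisfies

$$Em^*(x)\le16LM_0(x).\tag{S5}$$

**Step 3: little mass is lost.** Consider separately survival, removal in step 2 of a review, and removal in step 3. For every admitted $x$ this gives

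$$W_{r_*\wedge\tau_x}(x)\le F_\alpha(x)+4\kappa m^*(x)+2m^*(x)1\{x\text{ is removed in step 3}\}.\tag{S6}$$

A removal in step 3 changes $\log\det H$ by

$$\log\left\{1-\frac{P(x)}{m^*(x)}\phi(x)^\top H^{-1}\phi(x)\right\}\le-\Lambda P(x)m^*(x).$$

The matrix $H$ never increases, and it lies between $(\delta/D)I$ and $(\delta/D+1/\delta)I$. The total decrease of $\log\det H$ is thus at most $D\log(1+D/\delta^2)\le4DL$. It follows that the sum of $P(x)m^*(x)$ over these removals is at most $4\delta$.

Points that were not admitted have $M_0(x)\le2\delta$. Take expectations in (S6), sum against $P$, and use optional stopping and (S5). The result is

$$\Gamma\le E\,PF_\alpha+8\varepsilon\Gamma+10\delta.\tag{S7}$$

**Step 4: the transcript is short.** Initially $\Psi\le\delta$, and reviews do not increase $\Psi$. The proxy and the matrix are known before each move $\Delta W_r$. Hence the expected total increase of $\Psi$ due to these moves is

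$$E\sum_r\Delta W_r^\top H_{r-1}\Delta W_r,$$

where $H_{r-1}$ is the matrix after the review at time $r-1$. The term $(\delta/D)I$ contributes at most $\delta$.

Fix a point $x$ that survives the initial review, and a level $b$ at least as large as its level at that time. Let $\sigma$ be the first time its level exceeds $b$, or $r_*$ if that is earlier. Then $0<W_\sigma(x)\le2b$, so

$$E\sum_r\{\Delta W_r(x)\}^21\{m_{r-1}(x)=b\}\le EW_\sigma(x)^2\le2bM_0(x).$$

Multiply by $P(x)/b$ and sum over points and levels. The remaining part of $H$ contributes at most $8L\Gamma$. Since $\Psi\ge0$, (S4) gives

$$En_c\le\frac{\Lambda}{\kappa^2}(2\delta+8L\Gamma),$$

first up to any fixed time and then by monotone convergence. Substituting the parameters,

$$E\ell_\alpha\le\frac{CDL^4\log(3|\mathcal X|)}{\varepsilon^2}\left(1+\frac\Gamma\delta\right)=C\varepsilon^2n(\delta+\Gamma).\tag{S8}$$

**Step 5: comparison with the stream.** Let $G_r(x)=W_r(x)1\{r<\tau_x\}$ for admitted points, and $G_r(x)=0$ otherwise. This is a nonnegative supermartingale, because the value discarded at removal is positive. Moreover, $G_r\le W_r^+$, and (S3) gives $F_\alpha\le G_{r_*}$. Since $X_t$ is known at time $r_t$,

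$$EF_\alpha(X_t)\le EG_{r_*}(X_t)\le EG_{r_t}(X_t)\le E\{M_t(X_t)^+\}.$$

Inequality (S2) holds for every transcript, including the random one constructed here. Therefore

$$\frac1n\sum_tE\{M_t(X_t)^+\}\ge(1-\varepsilon)E\,PF_\alpha-\frac{E\ell_\alpha}{\varepsilon n}.$$

The lemma follows from (S7) and (S8). □

#### S.1.3 Completion of the proof

Let $C$ be the constant of Lemma 1. Suppose first that $C\varepsilon\le1/2$, and put $\bar a=1/\{(1-C\varepsilon)n\}$. Fix finitely many covering sequences. One player assigns a weight in $[0,\bar a]$ to each of their prefixes. The other chooses one of the sequences and a vertex $f$ of the polytope $\mathcal B$, and receives

$$Pf-\sum_ta(x_1,\dots,x_t)f(x_t).$$

Against any mixed strategy of the second player, the smallest expected payoff is

$$PM_0-\bar a\sum_tE\{M_t(X_t)^+\}\le2C\delta,$$

by Lemma 1. The minimax theorem provides weights whose payoff is at most $2C\delta$ for all the chosen sequences and all $f\in\mathcal B$. Since $\mathcal B$ is symmetric, the absolute error has the same bound.

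The set of all rules with values in $[0,\bar a]$ is compact in the product topology. Each covering sequence imposes a closed constraint, and every finite collection of constraints can be met. Hence one rule meets them all. Applying this result with $\varepsilon$ divided by a large absolute constant proves Theorem 1. □

### S.2 Proof of Theorems 2–3

From now on constants may depend on the model. We write $L_n$ for a constant times a power of $\log n$, which may change between occurrences.

The space $\mathcal L_n$ has dimension $O(kJ^d)$, and the fine grid has polynomially many points. By (A1) and Theorem 1, there is an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ on which

$$\Big|\sum_ta_tf(X_t)-\int fp\Big|\le\frac{kL_n}{n}\|f\|_\infty+Cn^{-2}\tag{S9}$$

for every $f\in\mathcal L_n$ that is $n^2$-Lipschitz within each fine cell. The last term accounts for rounding. All functions to which we apply (S9) have this Lipschitz property for large $n$. Since $1\in\mathcal L_n$, the truncation of the weights is inactive on $\mathcal E$.

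Let $e_t=\eta_t-\beta(X_t)$. By (A3), there is $\beta^\circ=(b^\circ)^\top\psi\in\mathcal S_k$ with $\|\beta^\circ-\beta\|_\infty\le Ck^{-s}$. For large $n$, $\|\beta^\circ\|_\infty\le C_0$.

**Lemma 2.** *For some $c>0$,*

$$E\sum_tB_te_t^2\le C(k\log n+nk^{-2s})\le C\nu^{1/2-c}.$$

*Proof.* Put $d_t=\eta_t-\beta^\circ(X_t)$ and $\rho_t=Y_t-\mu(\eta_t)$. Projection is nonexpansive, so

$$\|b_t-b^\circ\|_{A_t}^2\le\|b_{t-1}-b^\circ\|_{A_{t-1}}^2+B_t\{d_t^2+2\gamma d_t\rho_t+\gamma^2\rho_t^2\psi_t^\top A_t^{-1}\psi_t\}.$$

Given $\mathcal F_{t-1}$ and $B_t$, the mean of $\rho_t^2$ is bounded. The mean of $2\gamma d_t\rho_t$ is at most

$$-4d_t^2+C|d_t|k^{-s}\le-2d_t^2+Ck^{-2s}.$$

We also have $E\sum_tB_t\le2n$ and $\sum_tB_t\psi_t^\top A_t^{-1}\psi_t\le\log\det A_N$. By Jensen's inequality, $E\log\det A_N\le Ck\log n$. Summing over $t$ and using $|e_t-d_t|\le Ck^{-s}$ proves the first bound. The second follows from $s>1$ and $nk^{-2s}\le1/h\le C\nu^{1/4}$. □

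Define the martingale sum

$$S(z)=\sum_t\frac{B_tz(X_t)}{n'p(X_t)}\xi_t,\qquad\xi_t=\frac{Y_t-\mu(\beta(X_t))}{\mu'(\beta(X_t))}.$$

Its predictable variance is

$$v(z)=\frac1{n'}\sum_t\frac{a_tz(X_t)^2}{p(X_t)^2\,\omega(\beta(X_t))}.\tag{S10}$$

**Lemma 3.** *For some $c>0$,*

$$\sum_{z\in\mathcal Z}\Big|T(z)-\int z\beta-S(z)\Big|=O_p(\nu^{-1/2-c}),\qquad\sum_{z\in\mathcal Z}|S(z)|=O_p(L_n\nu^{-1/2}).$$

*Proof.* Every $z\in\mathcal Z$ has $\|z\|_\infty\le C/h$ and $\int|z|\le C$. Thus (S9) gives $\sum_ta_t|z(X_t)|/p(X_t)\le C$ on $\mathcal E$. Applying (S9) to $z\beta^\circ/p$ then yields

$$\Big|\sum_ta_t\frac{z(X_t)\beta(X_t)}{p(X_t)}-\int z\beta\Big|\le\frac{kL_n}{\nu}+Ck^{-s}\le L_n\nu^{-s/(s+1)}.$$

The exponent $s/(s+1)$ exceeds $1/2$.

By Taylor expansion, the expression in braces in (2) equals

$$a_t\beta(X_t)+\frac{B_t}{n'}\xi_t+\Big(a_t-\frac{B_t}{n'}\Big)e_t+\frac{B_t}{n'}O(|e_t|)\xi_t+\frac{B_t}{n'}O(e_t^2),$$

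where both $O(\cdot)$ factors are predictable. Multiply by $z(X_t)/p(X_t)$ and sum over $t$. The third and fourth terms give martingales with second moments at most $C\nu^{-2}E\sum_tB_te_t^2$. The last term has expected absolute sum at most $C\nu^{-1}E\sum_tB_te_t^2$. Lemma 2 and $|\mathcal Z|\le L_n$ prove the first assertion.

On $\mathcal E$, (S10) is at most $C/\nu$. Stopping the martingale before its predictable variance exceeds this bound gives $E\{S(z)^21_{\mathcal E}\}\le C/\nu$. This proves the second assertion. □

*Proof of Theorems 2 and 3.* Let $\bar\omega$ be the step function obtained by applying $\omega$ to the cube averages of $\beta$. Then $\bar\omega\to\omega(\beta)$ uniformly, and Lemma 3 gives

$$\|\hat\omega-\bar\omega\|_\infty=O_p(L_n\nu^{-1/2}).$$

Define the nonrandom functions $\bar\zeta$ and $\bar z$ by using $\bar\omega$ in place of $\hat\omega$ in Section 2.3.

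For the functional, the normal equations give $\|\bar\zeta\|_2\le C$ and $\|\hat\zeta-\bar\zeta\|_2\le C\|\hat\omega-\bar\omega\|_\infty$. Step functions satisfy $\|\zeta\|_\infty\le J^{d/2}\|\zeta\|_2$. For the component, the corresponding supremum bounds are immediate from the definition.

In both cases, $\bar z$ is therefore a combination of elements of $\mathcal Z$ with coefficients at most $L_n$, and $\hat z-\bar z$ has coefficients $O_p(L_n\nu^{-1/2})$. By linearity and Lemma 3,

$$T(\hat z)-\int\hat z\beta=S(\bar z)+o_p(\nu^{-1/2}).\tag{S11}$$

Put $\bar\sigma^2=h\int\bar z^2/(\bar\omega p)$. The same bounds show that $\hat\sigma^2-\bar\sigma^2\to0$ in probability. We now identify $\int\hat z\beta$ and the limit of $\bar\sigma^2$.

For the functional, $\int\hat z\beta=\theta$ by orthogonality. If $\zeta\in L^2$ is orthogonal to all additive functions, then so are its cube averages, and these converge to $\zeta$ in $L^2$. Hence

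$$\bar\sigma^2\to\min_{\zeta\perp\text{ additive}}\int\frac{(w+\zeta)^2}{\omega(\beta)p}=\sigma_w^2.$$

The equality expresses the norm of a linear functional as the smallest norm of a representer.

For the component, $\int(w_n-1)\,dx_1=0$ for large $n$, while $\int\hat\zeta=1$ and $\int\beta_1=0$. Thus

$$\int\hat z\beta=\int w_n\beta_1\,dx_1=\beta_1(x_0)+\frac{h^2}2\beta_1''(x_0)\int v^2\mathcal K(v)\,dv+o(h^2).$$

The function $\bar\zeta$ converges uniformly to the density proportional to $(\omega(\beta)p)(x_0,\cdot)$. A change of variables gives $\bar\sigma^2\to\sigma_1^2$.

Finally, $\bar z^2/(\bar\omega p^2)$ belongs to $\mathcal L_n$ and is bounded by $L_n/h^2$. By (S9) and (S10), on $\mathcal E$,

$$\nu\,v(\bar z)=\{1+o(1)\}\{\bar\sigma^2+O(kL_n/\nu)\}=\bar\sigma^2+o(1).$$

By (A2), the conditional fourth moments of the increments of $\sqrt\nu S(\bar z)$ sum to at most $(L_n/\nu)\,\nu v(\bar z)$, which tends to zero in probability. The martingale central limit theorem and (S11) complete both proofs. □

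### S.3 Proof of Theorem 4

We construct two random models that produce exactly the same data.

Choose a smooth function $\chi$ supported on $[1/4,3/4]$ such that $|\chi|\le1$, $\chi(1-v)=-\chi(v)$ and $\int(v-1/2)\chi(v)\,dv\ne0$. Let

$$q=\lceil n^{1/(2s+1)}\rceil,\qquad\chi_i(v)=\chi(qv-i)\quad(0\le i<q),\qquad\tau=c_1q^{-s},\qquad\Delta=\tau/8,$$

where $c_1\le1$ is a small positive constant.

Draw the first $n$ covariates independently and uniformly from $[0,1/4]\times[0,1]^{d-1}$. Independently, draw standard normal errors $\epsilon_t$ and coefficients $u_i$ uniform on $[-\tau,\tau]$. Let $I_i$ index those of these observations with $X_{t2}\in[i/q,(i+1)/q)$, and set

$$U_i=(u_i,(\epsilon_t)_{t\in I_i}),\qquad v_i=\Delta\big(1,(-\chi_i(X_{t2}))_{t\in I_i}\big).$$

Given the covariates, apply one Metropolis step to each $U_i$, independently over $i$. The proposal is $U_i\pm v_i$ with a fair sign, and the target is the law of $U_i$. The result is $U_i'=U_i+\sigma_iv_i$, with $\sigma_i\in\{-1,0,1\}$, and it has the same conditional law as $U_i$.

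The rejection probability is the total variation distance between the laws of $U_i$ and $U_i+v_i$. This is at most $\Delta/(2\tau)+\Delta|I_i|^{1/2}/2$, which is below $1/4$ if $|I_i|\le2n/q$. These size bounds hold for all $i$ with probability tending to one. Hence, with probability tending to one, at least half of the $\sigma_i$ are nonzero.

Define

$$\beta(x)=\sum_iu_i\chi_i(x_2),\qquad\beta^\dagger(x)=\Delta\chi(x_1)+\sum_iu_i'\chi_i(x_2).$$

For small $c_1$, both lie in the required Hölder class. For $t\le n$ we have $\chi(X_{t1})=0$, so

$$\beta(X_t)+\epsilon_t=\beta^\dagger(X_t)+\epsilon_t'.$$

Given the $\sigma_i$, generate the remaining $n$ covariates independently as follows. Choose $i$ uniformly among the indices with $\sigma_i\ne0$. Draw all coordinates except the second uniformly, and set

$$X_{t2}=\begin{cases}(i+X_{t1})/q,&\sigma_i=-1,\\(i+1-X_{t1})/q,&\sigma_i=1.\end{cases}$$

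If every $\sigma_i$ is zero, use the first-stage distribution instead. At all these points $\beta=\beta^\dagger$. Use the same fresh normal errors in both models. The two data sets then coincide.

Conditionally on its own regression function, each stream obeys (1). Its first-stage errors are independent standard normals and are independent of the first-stage covariates. Its second-stage errors are drawn after all the covariates.

It remains to check (4). Write an additive function as $f=f_1(x_1)+f_{-1}(x_{-1})$ with $\int f_{-1}=0$. Let $E_1$ and $E_2$ denote integration under the two design laws. By independence, $E_1f^2\ge\|f_{-1}\|_2^2$.

Suppose that at least half of the $\sigma_i$ are nonzero. Then all second-stage marginal densities are at most 2, and the first is uniform. Consequently,

$$\|f_1\|_2\le(E_2f^2)^{1/2}+C\|f_{-1}\|_2.$$

Together with the boundedness of the marginal densities, this gives $E_1f^2+E_2f^2\asymp\|f\|_2^2$. Since $|\psi|^2\le Ck$, the empirical Gram matrix of each stage is within $O_p(k/\sqrt n)=o_p(1)$ of its population version in Frobenius norm. Thus (4) holds with probability tending to one for some $\lambda>0$.

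The two values of $\theta$ differ by $\Delta|\int(v-1/2)\chi(v)\,dv|$, which is of order $n^{-s/(2s+1)}$. Any estimate computed from the common data misses one of them by at least half this distance. The probabilities of the event in Theorem 4 under the two mixtures therefore sum to at least $1-o(1)$, and each is bounded by the supremum in the theorem. □
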